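# The Lifetime of One-Point Zeroth-Order Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order stochastic gradient Langevin dynamics (ZSGLD) of Liu and Wang is built on a one-point gradient estimator, but it spends a second function evaluation on a control variate. We ask what happens when this evaluation is dropped. For every smooth dissipative loss and every step size $\gamma$, the recursion then explodes almost surely. In dimension $d\ge3$ it remains transient after clipping, taming or normalization.

The explosion is very slow, and its time scale is universal. The recursion samples the smoothed Gibbs measure for $\exp\big(\pi\sqrt{\rho/(2\gamma J)}+O(\log\frac1\gamma)\big)$ steps, where $\rho$ is the inverse temperature and $J$ is the Fisher information of the probing distribution. The leading term does not depend on the loss. For losses that approach an isotropic quadratic at infinity, with $d\ge3$, we find the exact prefactor and an exponential limit law. We also find the critical decreasing step size, $\pi^2\rho/(2J\log^2m)$.

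## 1. Introduction

Derivative-free methods estimate a gradient from function values at randomly perturbed points. One value is enough for an unbiased estimate of the gradient of a smoothed loss. This matters in bandit and control problems, where a system cannot be evaluated twice under the same conditions.

Liu and Wang [14] put such an estimator, derived from Stein's identity, into Langevin dynamics. They also subtract a second evaluation, taken at the current iterate, and remark that this control variate helps their analysis. The subtraction does not change the mean of the estimator, so the recursions with and without it have the same diffusion limit. This raises a question: *does the recursion with a single evaluation work, and for how long?*

In this paper we answer it under the same conditions on the loss.

- The recursion always explodes, and in dimension $d\ge3$ clipping does not restore recurrence (Theorem 5.2).
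- It first samples correctly for about $\exp(\pi\sqrt{\rho/(2\gamma J)})$ steps. A steeper loss does not improve this exponent, and a noisier oracle does not worsen it (Theorem 5.4).
- For asymptotically quadratic losses, the mean lifetime obeys an explicit formula of Eyring–Kramers type (Theorem 5.5).
- For step sizes $\kappa/\log^2m$, almost sure explosion sets in at $\kappa=\pi^2\rho/(2J)$ (Theorem 5.6).

## 2. Related Work

Guarantees for zeroth-order Langevin algorithms [3, 14, 16, 18] and for high-accuracy sampling from noisy values [4] rely on differences of evaluations. Classical analyses of one-point methods assume bounded iterates [19] or bounded losses [9]. Residual feedback [20] subtracts the previous evaluation.

The closest work is that of Lauand and Meyn [13]; see also [21]. They observe numerically that one-measurement stochastic approximation can diverge, note that they have no proof in discrete time, and stabilize the method with a state-dependent probing radius. We know of no earlier estimate of the time to divergence.

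A second line of work concerns explicit schemes with superlinear coefficients. Such schemes can be transient [17] and can grow doubly exponentially [11]. Our Lemma 5.1 adapts the argument of [11]. When the drift causes the instability, taming restores ergodicity [2].

Finally, temperatures that depend on the loss appear in annealing [7] and in models of stochastic gradient descent [15]. We borrow from that work the change of potential in Section 4.2. Sharp escape times for reversible diffusions were obtained in [1], and exponential laws for noise-induced blow-up in [10]. Those results concern a fixed saddle and vanishing noise. Here the temperature is fixed, there is no saddle to cross, and discrete time affects the prefactor. Our proofs also use Lamperti's test-function method [12] and Kac's moment formula [8].

## 3. Notation

We write $\mathcal L(X)$ for the law of $X$, and $\mathbb P_x,\mathbb E_x$ for a chain started at $x$. Its transition operator is $P$. Positive constants $c,C$ may change from line to line. They may depend on the loss, the probe, $d$, $\rho$ and the noise level, but not on $\gamma$. The same convention applies to $O(\cdot)$ and $\asymp$. The relation $\sim$ between numbers means that their ratio tends to one as $\gamma\to0$.

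## 4. Models and Algorithms

### 4.1. The One-Point Gradient Estimator

A query at $z\in\mathbb R^d$ returns $L(z)+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$ and $\sigma\ge0$. The next two assumptions hold throughout.

**Assumption 4.1** *The loss $L$ is nonnegative, $\nabla L$ is $T$-Lipschitz, and $\langle x,\nabla L(x)\rangle\ge a\|x\|^2-b$ for some $a>0$, $b\ge0$.*

**Assumption 4.2** *The probe $u$ and its weight $k$ have the form $(u,k)=(\xi w,\xi'w)$, where $w$ is uniform on the unit sphere and independent of the real pair $(\xi,\xi')$. The variables $\xi,\xi'$ are sub-Gaussian, and $\mathbb P(|\xi'|\le t)\le Ct^c$. There is a rotation-invariant probability measure $\mu$, with all moments finite, such that*

$$\mathbb E[f(u)k]=\int\nabla f\,d\mu\quad\text{whenever }\nabla f\text{ is Lipschitz}.\tag{4.1}$$

In [14], $u$ has law $\mu$ with density $p$, the weight is $k=-\nabla\log p(u)$, and (4.1) is Stein's identity. We set $J=\mathbb Ek_1^2$, which in that case is the Fisher information of $p$ per coordinate.

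The smoothed loss and its Gibbs measure are

$$V(x)=\int L(x+z)\,\mu(dz),\qquad \widetilde\omega(dx)=Z^{-1}e^{-\rho V(x)}dx,\qquad Z=\int e^{-\rho V}.$$

By (4.1), $\nabla V(x)=\mathbb E[L(x+u)k]$. Hence $V$ is $C^2$, and $\|\nabla^2V\|\le T$. The differences $V-L$ and $\nabla V-\nabla L$ are bounded. By dissipativity, the sublevel sets of $V$ are compact, and there is $v_0\ge1$ such that

$$V(x)\asymp\|x\|^2\asymp\|\nabla V(x)\|^2\quad\text{when }V(x)\ge v_0.\tag{4.2}$$

A third assumption is needed only for the exact prefactor.

**Assumption 4.3** *The loss is $C^2$, and $\|\nabla^2L(x)-\theta I\|\le C(1+\|x\|)^{-2\delta}$ for some $\theta>0$ and $0<\delta\le1/4$.*

### 4.2. Langevin Dynamics without the Control Variate

With independent copies of $(u,k)$ and $\epsilon$, and independent standard Gaussian vectors $\zeta_m$, the recursion is

$$X_{m+1}=X_m-\gamma Y_mk_m+\sqrt{2\gamma/\rho}\,\zeta_m,\qquad Y_m=L(X_m+u_m)+\epsilon_m.\tag{4.3}$$

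We say that it *explodes* if $m^{-1}\log\log\|X_m\|\to\log2$. Its *lifetime* is

$$\tau=\min\{m:\|X_m\|\ge\gamma^{-2}\}.$$

The following heuristic explains the results. At level $V=v$, the estimator has variance about $Jv^2$ per coordinate. This raises the temperature from $1/\rho$ to

$$D(v)=\frac1\rho+\frac{\gamma Jv^2}2 .$$

The cost of climbing to level $v$ is therefore

$$\Phi(v)=\int_0^v\frac{dt}{D(t)}=\sqrt{\frac{2\rho}{\gamma J}}\arctan\Big(v\sqrt{\frac{\rho\gamma J}2}\Big),\qquad B_\gamma:=\Phi(\infty)=\pi\sqrt{\frac{\rho}{2\gamma J}}.\tag{4.4}$$

Infinity lies behind a finite barrier, whose height does not involve $L$.

## 5. Main Theory

We first show that the recursion is unstable. We then give a one-step expansion, from which the three quantitative theorems follow.

**Lemma 5.1** *Run (4.3) with step sizes satisfying $\gamma_m/2\le\gamma_{m+1}\le\gamma_m\le\gamma_{\max}$, and let constants depend on $\gamma_{\max}$. There is $R_*$ with the following property. If $\|X_n\|\ge R_*\vee\gamma_n^{-2}$, then with conditional probability at least $1-C(\log\|X_n\|)^{-c}\ge\frac12$ the recursion explodes and $\|X_{m+1}\|\ge\|X_m\|^{5/4}$ for all $m\ge n$.*

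**Theorem 5.2 (Instability)** *Fix any $\gamma>0$ and any initial law.*

*(i) The recursion (4.3) explodes almost surely.*

*(ii) Let $d\ge3$. Let $\psi:(0,\infty)\to(0,\infty)$ be concave and nondecreasing, with $\psi(t)/t\to0$ as $t\to\infty$. Put $\Psi(z)=\psi(\|z\|)z/\|z\|$ and $\Psi(0)=0$. If $Y_mk_m$ is replaced by $\Psi(Y_mk_m)$, then $\|X_m\|\to\infty$ almost surely.*

Part (ii) covers clipping, $\psi(t)=t\wedge t_0$; taming, $\psi(t)=t/(1+\gamma t)$; and normalization, $\psi\equiv1$.

We now introduce the test functions. Put $\bar v=\gamma^{-4/3}$. Call a function $\ell$, which may depend on $\gamma$, *admissible* if $|\ell^{(j)}(v)|\le C(1+v)^{-1-j}$ for $v\ge0$ and $0\le j\le3$. Associate with it

$$H(v)=\int_0^v\exp\Big(\Phi(t)+\int_0^t\ell\Big)dt,\qquad h(x)=H(V(x)\wedge2\bar v).\tag{5.1}$$

The probe enters through the constants

$$\chi_2=\mathbb E[u_1^2k_1^2]+\tfrac12\mathbb E\Big[\Big(\|u\|^2-\int\|z\|^2d\mu\Big)k_1^2\Big],\quad \chi_3=\frac{\mathbb E[u_1k_1^3]}J,\quad\chi_4=\frac{\mathbb Ek_1^4}{J^2}-3.$$

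**Lemma 5.3 (One-step Expansion)** *Let $\ell$ be admissible and $\gamma$ small. For $v_0\le v=V(x)\le\bar v$,*

$$Ph(x)-h(x)=\gamma D(v)\|\nabla V(x)\|^2H'(v)\big[\ell(v)+\Theta(x)+O(\gamma^{1/4}/v)\big].\tag{5.2}$$

*Here $|\Theta(x)|\le C_1/v$, and neither $\Theta$ nor $C_1$ depends on $\ell$. Under Assumption 4.3, $\Theta(x)=\frac d{2v}+q(v)+O(v^{-1-\delta})$, where*

$$q(v)=\frac{\gamma\theta v}{D(v)^2}\Big[\chi_2-1+2(1-\chi_3)t+\frac{\chi_4}3t^2\Big],\qquad t=1-\frac1{\rho D(v)}.\tag{5.3}$$

**Theorem 5.4 (Universal Lifetime)** *Let $d\ge1$ and fix $X_0=x$. There is $C$ such that, for small $\gamma$ and all $m\ge1$,*

$$\sup_z\mathbb E_z\tau\le\gamma^{-C}e^{B_\gamma},\qquad\mathbb P_x(\tau\le m)\le m\gamma^{-C}e^{-B_\gamma}.\tag{5.4}$$

*In particular,*

$$\log\mathbb E_x\tau=\pi\sqrt{\frac\rho{2\gamma J}}+O\Big(\log\frac1\gamma\Big).$$

*If $m=m(\gamma)$ satisfies $\gamma m\to\infty$ and $m=o(\gamma^Ce^{B_\gamma})$, then $\frac1m\sum_{j<m}\mathcal L(X_j)$ converges weakly to $\widetilde\omega$.*

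**Theorem 5.5 (Exact Asymptotics)** *Let $d\ge3$ and let Assumption 4.3 hold. Put $\chi=\chi_2-\chi_3+\chi_4/9$. For every fixed $x$,*

$$\mathbb E_x\tau\sim\Lambda_\gamma:=\frac{\rho Z\,\Gamma(\frac d2)\Gamma(\frac d2-1)}{4\pi\gamma}\Big(\frac{\gamma\theta J}{4\pi}\Big)^{\frac d2-1}\exp\Big(\pi\sqrt{\frac\rho{2\gamma J}}-\frac{\rho\theta\chi}J\Big).\tag{5.5}$$

*Moreover, $\tau/\Lambda_\gamma$ converges in law to an exponential variable of mean one.*

The last result resembles the critical cooling schedule of simulated annealing [5], except that its constant is the same for all losses.

**Theorem 5.6 (Critical Step Sizes)** *Let $d\ge1$. Run (4.3) from any initial law with $\gamma_m=\kappa/\log^2(m+3)$, and put $\kappa_*=\pi^2\rho/(2J)$. If $\kappa>\kappa_*$, the recursion explodes almost surely. If $\kappa<\kappa_*$, then $\|X_m\|=O(\log^{4/3}m)$ with positive probability.*

All proofs are in Appendix B.

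## 6. Discussions and Examples

### 6.1. Feasibility of Assumptions

Assumption 4.1 collects the conditions on the loss in [14]. Assumption 4.3 allows arbitrary non-convexity on bounded sets. It holds, for example, for the regularized Cauchy loss $\sum_i\log(1+\|x-z_i\|^2)+\frac\theta2\|x\|^2$.

The control variate alone separates stability from explosion. With it, the estimator has second moment at most $C(1+\|x\|^2)$. For small $\gamma$ this gives

$$\mathbb E_x\|X_1\|^2\le(1-a\gamma+C\gamma^2)\|x\|^2+C\gamma,$$

so second moments stay bounded forever. We give this argument directly because [14, Theorem 5.6] requires $a>T$, whereas Assumption 4.1 forces $a\le T$.

Weak convergence in Theorem 5.4 cannot be upgraded to the 2-Wasserstein convergence studied in [14]. The injected noise gives $\mathbb P(\|X_1\|\ge\gamma^{-2})\ge e^{-C\gamma^{-5}}$. Lemma 5.1 then gives $\mathbb E\|X_{m+1}\|\ge\frac12\exp((5/4)^m-C\gamma^{-5})$. Moments are therefore huge after $O(\log\frac1\gamma)$ steps, long before a typical path escapes.

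### 6.2. Examples of Probing Distribution

For the Gaussian probe $u\sim\mathcal N(0,r^2I)$ we have $k=u/r^2$, $J=r^{-2}$ and $(\chi_2,\chi_3,\chi_4)=(4,3,0)$. Thus $\chi=1$, and the exponential factor in (5.5) is

$$\exp\big(\pi r\sqrt{\rho/(2\gamma)}-\rho\theta r^2\big).$$

For the spherical estimator of [9], $u=rw$, $k=(d/r)w$, and $\mu$ is uniform on the ball of radius $r$. Here $J=d/r^2$ and $\chi=(3d-2)/(3d+6)$.

Identity (4.1) gives $\mathbb E[u_1k_1]=1$. Hence $J\ge1/\mathbb Eu_1^2$, with equality exactly when $k$ is proportional to $u$. Among Stein probes of a given variance, the Gaussian therefore has the largest lifetime exponent.

## 7. Conclusion

Dropping the control variate from ZSGLD preserves its diffusion limit but makes its lifetime finite. To leading exponential order, that lifetime is determined by the step size, the temperature and the Fisher information of the probe. Our error terms are not uniform in the dimension. The prefactor for general losses and the case $\kappa=\kappa_*$ remain open.

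## Appendix A. Proof Sketch

The chain passes through four regions.

1. On bounded sets it resembles the Langevin diffusion.
2. Near $\|x\|\asymp\gamma^{-1/4}$ it climbs almost the whole barrier $B_\gamma$. The third and fourth moments of a step contribute to $\chi$ here.
3. Beyond $\gamma^{-1/2}$ the drift is negligible, and the chain resembles an isotropic random walk.
4. Beyond $\gamma^{-2}$ it grows doubly exponentially.

Lemma 5.3 covers the first two regions and the start of the third. Taking $\ell$ above or below $-\Theta$ gives subharmonic or superharmonic functions, and optional stopping turns these into bounds on the lifetime. For Theorem 5.5 the two functions agree asymptotically. Their flux out of a large bounded set is computed under $\widetilde\omega$.

## Appendix B. Proof of Main Results

### B.1. Notation

For one step from $x$, write

$$X'=x+S,\qquad S=-\gamma Yk+\sqrt{2\gamma/\rho}\,\zeta,\qquad v=V(x),\qquad g=\nabla V(x).$$

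Then $\mathbb ES=-\gamma g$. Put $N_0=1+\|u\|+\|k\|+|\epsilon|$ and $N=N_0+\|\zeta\|$, so that $\mathbb P(N>t)\le Ce^{-ct^2}$. Smoothness gives

$$Y=v+\langle g,u\rangle+W,\qquad|W|\le CN_0^2.\tag{B.1}$$

Let $\bar\tau=\min\{m:V(X_m)>\bar v\}$. For small $\gamma$ we have $\bar\tau\le\tau$.

For admissible $\ell$ and small $\gamma$,

$$\gamma^Ce^{B_\gamma}\le H(\bar v)\asymp H(2\bar v)\le\gamma^{-C}e^{B_\gamma},\qquad H'(v)\ge c(1+v)^2\ \text{ on }[0,\bar v].\tag{B.2}$$

Indeed, $|\int_0^v\ell|\le C\log(1+v)$. Also $B_\gamma-\Phi(v)\le2/(\gamma Jv)$, so $H'$ varies by a bounded factor on $[\bar v/2,2\bar v]$. Finally, $\Phi(v)\ge c(v\wedge\gamma^{-1/2})\ge cv^{3/8}$ on $[1,\bar v]$.

Let $G=\{N\le M\gamma^{-1/4}\}$, with the constant $M$ so large that $\mathbb P(G^c)\le Ce^{-4B_\gamma}$. By Cauchy–Schwarz, a variable bounded by $\gamma^{-C}e^{B_\gamma}N^C$ has expectation over $G^c$ smaller than every power of $\gamma$. We call such terms *negligible*.

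### B.2. Proofs of Lemma 5.1 and Theorem 5.2

**Proof of Lemma 5.1** Let $R=\|X_m\|\ge R_*\vee\gamma_m^{-2}$. The event $\{N\le\log R,\ \|k\|\ge1/\log R\}$ fails with probability at most $C(\log R)^{-c}$. On this event $Y\asymp R^2$ by (B.1), so

$$c\gamma_mR^2/\log R\le\gamma_mY\|k\|\le C\gamma_mR^2\log R.$$

Since $\gamma_m\ge R^{-1/2}$, this term dominates the other two terms of (4.3) when $R_*$ is large. Therefore

$$\|X_{m+1}\|\ge R^{5/4}\ge4R\ge\gamma_{m+1}^{-2},\qquad\log\|X_{m+1}\|=2\log R+\log\gamma_m+O(\log\log R).$$

Iterate this step. The bounds on the failure probabilities decrease geometrically and sum to at most $C(\log\|X_n\|)^{-c}$. If no step fails, $\log\|X_m\|$ grows exponentially while $|\log\gamma_m|=O(m)$. Hence $\log\|X_{m+1}\|/\log\|X_m\|\to2$. ∎

**Proof of Theorem 5.2** For fixed $\gamma$ and $R$, the Gaussian term gives $\inf_x\mathbb P_x(\|X_1\|\ge R)>0$, with or without $\Psi$. In particular $\limsup\|X_m\|=\infty$ almost surely. For (4.3), Lemma 5.1 now bounds the probability of explosion below, uniformly in the starting point. Lévy's zero–one law proves (i).

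For (ii), let $f(x)=\|x\|^{-1/2}$ and let $R=\|x\|$ be large. Until (B.4) we also allow $\psi(t)=t$. Set

$$x'=x+\sqrt{2\gamma/\rho}\,\zeta,\qquad X'=x'-\gamma\Psi(Yk),\qquad X^\circ=x'-\gamma\Psi(vk).$$

For $d\ge3$, $f$ is superharmonic on $\mathbb R^d$, and $\Delta f<0$ away from the origin. Its spherical means decrease with the radius. Together with Taylor's formula, this gives $\mathbb Ef(e_1+tw)\le1-c(1\wedge t^2)$.

The vector $X^\circ-x$ is rotation invariant. Concavity gives $\psi(tv)\ge t\psi(v)$ for $t\le1$, so its squared norm exceeds $c(\gamma+\gamma^2\psi(v)^2)$ with probability at least $c$. Thus

$$R^{1/2}\,\mathbb Ef(X^\circ)\le1-c\min\{1,(\gamma+\gamma^2\psi(v)^2)/R^2\}.\tag{B.3}$$

Both $X'$ and $X^\circ$ lie on the line $x'+\mathbb Rw$. This line is at distance $\|x'\|\sin\alpha$ from the origin, where $\alpha$ is the angle between $x'$ and $w$. Hence

$$|f(X')-f(X^\circ)|\le\gamma\|\Psi(Yk)-\Psi(vk)\|\,(\|x'\|\sin\alpha)^{-3/2}.$$

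Put $\phi(t)=t\psi'(t)$, using the right derivative, so that $\phi\le\psi$. By (B.1), $|Y-v|\le CvN_0^2/R$. On $\{N_0\le R^{1/4}\}$ we have $Y\ge v/2$, and concavity gives

$$\|\Psi(Yk)-\Psi(vk)\|\le CR^{-1}N_0^2\,\phi(v\|k\|/2).$$

Off this event we use the bound $CR^2N_0^3$. Both bounds are independent of $(w,\zeta)$.

Since $d\ge3$, $\mathbb E[\sin^{-3/2}\alpha\mid\zeta]$ is a finite constant. The density of $x'$ is at most $CR^{-d}$ on the ball of radius $R/2$ about the origin, so $\mathbb E\|x'\|^{-3/2}\le CR^{-3/2}$. Combining these estimates with (B.3),

$$\frac{\mathbb Ef(X')}{f(x)}-1\le-c\min\Big\{1,\frac{\gamma+\gamma^2\psi(v)^2}{R^2}\Big\}+\frac{C\gamma}{R^2}\Big(\mathbb E[N_0^2\phi(v\|k\|/2)]+\frac1R\Big).\tag{B.4}$$

The last expectation is at most $C\psi(v)$. If $\psi$ is unbounded and sublinear, this is $o(R^2\wedge\psi(v)^2)$. If $\psi$ is bounded, then $\phi(t)\le2(\psi(t)-\psi(t/2))\to0$, and the expectation tends to zero by dominated convergence. In both cases the right side of (B.4) is negative for large $R$.

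By optional stopping, the probability of ever entering the ball of a large radius $R_1$ from $x$ is at most $(R_1/\|x\|)^{1/2}$. Since $\limsup\|X_m\|=\infty$, each such ball is visited only finitely often. ∎

For $\psi(t)=t$, the right side of (B.4) is at most $-c(1\wedge\gamma^2R^2)+C\gamma$. So for (4.3), with $d\ge3$ and $\gamma$ small,

$$\mathbb E\|X'\|^{-1/2}\le\|x\|^{-1/2}\quad\text{when }\|x\|\ge\gamma^{-5/8}.\tag{B.5}$$

### B.3. Proof of Lemma 5.3

*Step 1: scales.* Write $D=D(v)$, $s^2=\gamma D\|g\|^2$ and $\lambda=1/D+1/v$. We have $D\ge c\max\{1,\sqrt\gamma\,v,\gamma v^2\}$. With $v\le\bar v$ and (4.2), this gives

$$s/v\le C\gamma^{1/3},\qquad\lambda s\le C\gamma^{1/4},\qquad\gamma v/D^2\le C/v,\qquad\lambda^3s^2\le C/v.\tag{B.6}$$

Write $V(X')-v=U+Q$, where $U=\langle g,S\rangle$ and $|Q|\le T\|S\|^2/2$. By (B.1), $\|S\|\le C\sqrt{\gamma D}\,N^3$. Therefore $|U|\le CsN^3$ and $|Q|\le C(s^2/v)N^6$.

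On $G$ we have $|Y|\le C(v+\gamma^{-1/2})$, which gives the better bound $\|S\|\le C\sqrt{\gamma D}\,N$. For small $\gamma$, it follows that on $G$

$$\|S\|\le\|x\|/2,\qquad|U+Q|\le CsN\le\min\{v/2,\ C/\lambda\}.\tag{B.7}$$

*Step 2: Taylor expansion.* On $[v/2,3v/2]$, the $j$th derivative of $H''/H'=1/D+\ell$ is $O(\lambda v^{-j})$ for $j\le3$. Hence

$$H^{(n)}/H'=D^{1-n}+O(\lambda^{n-2}/v),\qquad2\le n\le5.$$

By (B.7), on $G$ the truncation in (5.1) is inactive, and $H'\le CH'(v)$ between $v$ and $V(X')$. Expand to fourth order on $G$ and restore the negligible contributions of $G^c$. This gives

$$Ph(x)-h(x)=\sum_{n=1}^4\frac{H^{(n)}(v)}{n!}\mathbb E(U+Q)^n+O\big(H'(v)\lambda^4s^5\big).$$

For $n\ge2$ we have $\mathbb E(U+Q)^n=\mathbb EU^n+O(s^{n+1}/v)$. Dividing by $H'(v)s^2$ and using (B.6),

$$\frac{Ph-h}{H's^2}=\frac{\mathbb EU+\mathbb EQ}{s^2}+\Big(\frac1D+\ell\Big)\frac{\mathbb EU^2}{2s^2}+\frac{\mathbb EU^3}{6D^2s^2}+\frac{\mathbb EU^4}{24D^3s^2}+O\Big(\frac{\gamma^{1/4}}v\Big).\tag{B.8}$$

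*Step 3: moments.* Choose coordinates in which $g=\|g\|e_1$. Then $U=\|g\|(-\gamma Yk_1+\sqrt{2\gamma/\rho}\,\zeta_1)$. By (B.1) and the symmetry $(u,k)\mapsto(-u,-k)$,

$$\begin{aligned}
\beta:=\mathbb E[Y^2k_1^2]-Jv^2&=\|g\|^2\mathbb E[u_1^2k_1^2]+2v\,\mathbb E[Wk_1^2]+O(\sqrt v)=O(v),\\
\mathbb E[Y^3k_1^3]&=3v^2\|g\|J\chi_3+O(v^2),\\
\mathbb E[Y^4k_1^4]&=v^4J^2(3+\chi_4)+O(v^{7/2}).
\end{aligned}$$

Also $\mathbb E[Yk_1]=\|g\|$. With $t$ as in (5.3), we have $\gamma Jv^2/2=tD$ and $1/\rho=(1-t)D$. Since $\zeta_1$ is an independent standard Gaussian,

$$\frac{\mathbb EU}{s^2}=-\frac1D,\qquad\frac{\mathbb EU^2}{2s^2}=1+\frac{\gamma\beta}{2D},$$

$$\frac{\mathbb EU^3}{6D^2s^2}=-\frac{\gamma\|g\|^2}{D^2}\big(1-t+\chi_3t+O(v^{-1/2})\big),$$

$$\frac{\mathbb EU^4}{24D^3s^2}=\frac{\gamma\|g\|^2}{D^2}\Big(\frac12+\frac{\chi_4t^2}6+O(v^{-1/2})\Big).$$

The terms $\pm1/D$ cancel in (B.8), and $\ell\gamma\beta/D=O(\sqrt\gamma/v)$. We obtain (5.2) with

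$$\Theta=\frac{\mathbb EQ}{s^2}+\frac{\gamma\beta}{2D^2}+\frac{\gamma\|g\|^2}{D^2}\Big(-\frac12+(1-\chi_3)t+\frac{\chi_4t^2}6+O(v^{-1/2})\Big).\tag{B.9}$$

This expression does not involve $\ell$, and it is $O(1/v)$ by (B.6).

*Step 4: Assumption 4.3.* The Hessian bound for $L$ passes to $V$, because $1+\|x\|\le(1+\|x+z\|)(1+\|z\|)$. Integrating along rays gives

$$V(x)=\tfrac\theta2\|x\|^2(1+O(v^{-\delta})),\qquad\|g\|^2=2\theta v(1+O(v^{-\delta})).$$

Expand $L$ and $\nabla L$ around $x$, and average over $\mu$ to compare them with $V$ and $g$. This gives

$$W=\frac\theta2\Big(\|u\|^2-\int\|z\|^2d\mu\Big)+\epsilon+O(v^{-\delta}N^3).$$

Hence $\beta=2\theta v\chi_2+O(v^{1-\delta})$.

On $G$, (B.7) gives $Q=(\theta/2+O(v^{-\delta}))\|S\|^2$. Also $\mathbb E\|S\|^2=2d\gamma D(1+O(v^{-1/2}))$. Therefore $\mathbb EQ/s^2=d/(2v)+O(v^{-1-\delta})$. Substitution in (B.9) proves the last claim. ∎

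### B.4. Proof of Theorem 5.4

Let $\mathcal A=\rho^{-1}\Delta-\langle\nabla V,\nabla\rangle$ be the Langevin generator.

**Lemma B.1** *For $f\in C_c^\infty$, $(Pf-f)/\gamma\to\mathcal Af$ uniformly on $\{V\le\bar v\}$. If an admissible $\ell$ converges locally uniformly to $\ell_0$, then $(Ph-h)/\gamma\to\mathcal A[H_0(V)]$ locally uniformly, where $H_0'(v)=\exp(\rho v+\int_0^v\ell_0)$.*

**Proof** On a compact set, $\mathbb ES=-\gamma g$ and $\mathbb E[SS^\top]=2\gamma I/\rho+O(\gamma^2)$. On $G$ we also have $\|S\|\le C\gamma^{1/4}$. Moreover, $h\to H_0(V)$ in $C^2$ on compact sets. A second-order expansion on $G$ proves both limits locally uniformly. When $V(x)\le\bar v$ exceeds a large constant, (B.7) gives $f(X')=f(x)=0$ on $G$. In all cases the contribution of $G^c$ is negligible. ∎

**Lemma B.2** *Suppose $Ph-h\ge c\gamma$ on $\{K\le V\le\bar v\}$, with $K$ fixed. There is $f\in C_c^\infty$, independent of $\gamma$, such that $\check h=(h-H(K))_++f$ satisfies $P\check h-\check h\ge c'\gamma$ on $\{V\le\bar v\}$ for small $\gamma$. Consequently $\sup_z\mathbb E_z\bar\tau\le CH(2\bar v)/\gamma$.*

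**Proof** The drift of $(h-H(K))_+$ is nonnegative on $\{V\le K\}$ and at least $c\gamma$ on $\{K\le V\le\bar v\}$. Take $f_1\in C_c^\infty$ equal to $e^{b_1x_1}$ near $\{V\le K\}$, with $b_1$ so large that $\mathcal Af_1>0$ on that set. By Lemma B.1, a small positive multiple of $f_1$ serves as $f$. Optional stopping gives the last claim. ∎

Put $A=2C_1+4$. Let $h_\downarrow$ and $h_\uparrow$ correspond to $\ell=-A/(1+v)$ and $\ell=A/(1+v)$. For small $\gamma$, the bracket in (5.2) is at most $-1/v$ in the first case and at least $1/v$ in the second. By (B.2) and the two lemmas, with $K=v_0$,

$$Ph_\downarrow-h_\downarrow\le\gamma(C-cV),\qquad P\check h_\uparrow-\check h_\uparrow\ge c\gamma\qquad\text{on }\{V\le\bar v\}.\tag{B.10}$$

*Lower bound.* On compact sets $h_\downarrow$ is bounded uniformly in $\gamma$. Stopping at $\bar\tau\wedge m$ gives $H_\downarrow(\bar v)\mathbb P_x(\bar\tau\le m)\le h_\downarrow(x)+C\gamma m$. By (B.2), locally uniformly in $x$,

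$$\mathbb P_x(\bar\tau\le m)\le m\gamma^{-C}e^{-B_\gamma}.\tag{B.11}$$

This proves the second inequality of (5.4).

*Upper bound.* Let $\varphi(x)=\big((\|x\|^2\wedge\gamma^{-8})-\gamma^{-5/4}\big)_+$. For $\gamma^{-5/8}\le\|x\|<\gamma^{-2}$ and small $\gamma$,

$$\mathbb E\|X'\|^2-\|x\|^2\ge-C\gamma\|x\|^2+c\gamma^2\|x\|^4\ge2.$$

Here $\|X'\|\le C\gamma^{-3}N^3$, so truncation at $\gamma^{-8}$ changes the expectation by $o(1)$. Since $\varphi$ is nonnegative and vanishes on the inner ball,

$$P\varphi-\varphi\ge\mathbf 1\{\|x\|\ge\gamma^{-5/8}\}\quad\text{on }\{\|x\|<\gamma^{-2}\}.\tag{B.12}$$

The same proof applies if $P$ uses any step size in $[\gamma,2\gamma]$.

For small $\gamma$, $V(x)>\bar v$ implies $\|x\|>\gamma^{-5/8}$. Hence $\check h_\uparrow+(1+2\|\check h_\uparrow\|_\infty)\varphi$ has drift at least $c\gamma$ on all of $\{\|x\|<\gamma^{-2}\}$. It is bounded by $\gamma^{-C}e^{B_\gamma}$. Optional stopping proves the first inequality of (5.4).

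*Sampling.* For a stopping time $\varsigma\le\bar\tau$, define the occupation measure $\nu=\mathbb E_x\sum_{j<\varsigma}\delta_{X_j}/\mathbb E_x\varsigma$. For bounded $f$, Dynkin's formula reads

$$\mathbb E_xf(X_\varsigma)-f(x)=\mathbb E_x\varsigma\int(Pf-f)\,d\nu.\tag{B.13}$$

**Lemma B.3** *If $\gamma\to0$, $x$ stays in a compact set, and $\gamma\mathbb E_x\varsigma\to\infty$, then $\nu\to\widetilde\omega$ weakly.*

**Proof** Taking $f=h_\downarrow$ in (B.13) and using (B.10) gives $\int V\,d\nu\le C$. The measures are therefore tight. Taking $f\in C_c^\infty$ and using Lemma B.1 shows that every limit $\nu_0$ satisfies $\int\mathcal Af\,d\nu_0=0$.

By Echeverría's theorem [6, Theorem 4.9.17], such a probability measure is the marginal of a stationary solution of the martingale problem for $\mathcal A$. Since $\nabla V$ is Lipschitz, that solution is the Langevin diffusion. Its only invariant law is $\widetilde\omega$. ∎

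Take $\varsigma=\bar\tau\wedge m$, with $m$ as in the theorem. By (B.11), $\mathbb P_x(\bar\tau\le m)\to0$. Thus $\gamma\mathbb E_x\varsigma\to\infty$, and $\nu$ differs from $\frac1m\sum_{j<m}\mathcal L(X_j)$ by $o(1)$ in total variation. Lemma B.3 completes the proof. ∎

### B.5. Proof of Theorem 5.5

*Step 1: two nearly harmonic functions.* In (5.3), $dt/dv=\gamma Jv/(\rho D^2)$. Thus $\int_0^vq$ is a fixed cubic polynomial in $t\in[0,1)$. It is uniformly bounded, and it tends to $\rho\theta\chi/J$ as $t\to1$. Since $|(1/D)^{(j)}|\le C(1+v)^{-j}$, the function $q$ is admissible. So are

$$\ell_\pm(v)=-\frac{d}{2(1+v)}-q(v)\pm\Big(\frac{\gamma^{1/8}}{1+v}+(1+v)^{-1-\delta/2}\Big).$$

Multiply the corresponding functions (5.1) by $e^{\mp2/\delta}$ and call the results $H_\pm,h_\pm$. Then

$$H_\pm'(v)=(1+v)^{-d/2\pm\gamma^{1/8}}\exp\Big(\Phi(v)-\int_0^vq\mp\frac2\delta(1+v)^{-\delta/2}\Big).\tag{B.14}$$

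For large $v$ and small $\gamma$, the last term of $\ell_\pm$ dominates the errors $O(\gamma^{1/4}/v)$ and $O(v^{-1-\delta})$ in Lemma 5.3. With (B.2), this gives a constant $K_0$ such that

$$\pm(Ph_\pm-h_\pm)\ge c\gamma\quad\text{on }\{K_0\le V\le\bar v\}.\tag{B.15}$$

*Step 2: their heights.* We claim that

$$H_\pm(\bar v)\sim H_\pm(2\bar v)\sim\mathcal H:=\Gamma(\tfrac d2-1)(\gamma J/2)^{d/2-1}e^{B_\gamma-\rho\theta\chi/J}.\tag{B.16}$$

The range $v\le\gamma^{-1/2}$ contributes at most $\gamma^{-C}e^{B_\gamma-c/\sqrt\gamma}=o(\mathcal H)$. On the remaining range, substitute $v=2y/(\gamma J)$. There

$$B_\gamma-\Phi(v)=\int_y^\infty\frac{dz}{z^2+\gamma J/(2\rho)}$$

is at least $c/y$ and tends to $1/y$. For fixed $y$ we have $t\to1$. Also $(1+v)^{\pm\gamma^{1/8}}\to1$ uniformly for $v\le2\bar v$. The upper limit for $y$ has order $\gamma^{-1/3}$. Dominated convergence and $\int_0^\infty y^{-d/2}e^{-1/y}dy=\Gamma(d/2-1)$ now give (B.16).

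*Step 3: their flux.* Let $x$ stay in a compact set. Apply (B.13) with $\varsigma=\bar\tau$ and $f=h_\pm$. By (B.16),

$$\frac{(1+o(1))\mathcal H}{\gamma\,\mathbb E_x\bar\tau}=\int\frac{Ph_\pm-h_\pm}\gamma\,d\nu.\tag{B.17}$$

Fix a large $K\ge K_0$. The set $\{V=K\}$ is a $C^2$ hypersurface by (4.2), so it is $\widetilde\omega$-null. Lemma B.3 applies by (B.11). Together with Lemma B.1, it shows that the integral over $\{V\le K\}$ tends to

$$F_\pm(K)=\frac1{\rho Z}\int_{V\le K}\operatorname{div}\big(e^{-\rho V}H_{\pm,0}'(V)\nabla V\big)\,dx=\frac{e^{-\rho K}H_{\pm,0}'(K)}{\rho Z}\int_{V\le K}\Delta V\,dx.$$

Here $H'_{\pm,0}$ is the limit of (B.14), and the second equality uses the divergence theorem twice.

Let $K\to\infty$. Then $K^{d/2}e^{-\rho K}H_{\pm,0}'(K)\to1$. The volume of $\{V\le K\}$ is asymptotic to $(2\pi K/\theta)^{d/2}/\Gamma(d/2+1)$, and $\Delta V\to d\theta$ at infinity. Therefore

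$$F_\pm(K)\to F:=\frac{4\pi(2\pi/\theta)^{d/2-1}}{\rho Z\,\Gamma(d/2)}.$$

By (B.15), the integral over $\{V>K\}$ in (B.17) is nonnegative for $h_+$ and nonpositive for $h_-$. So every limit point of $\mathcal H/(\gamma\mathbb E_x\bar\tau)$ is at least $F_+(K)$ and at most $F_-(K)$. Hence

$$\mathbb E_x\bar\tau\sim\frac{\mathcal H}{\gamma F}=\Lambda_\gamma\ \text{ locally uniformly in }x,\qquad\sup_z\mathbb E_z\bar\tau\le C\Lambda_\gamma.\tag{B.18}$$

The second statement is Lemma B.2 applied to $h_+$.

*Step 4: the limit law.* Put $\mathcal Gf(x)=\mathbb E_x\sum_{j<\bar\tau}f(X_j)$. The Markov property gives Kac's formula

$$\mathcal G^n1(x)=\mathbb E_x\#\{0\le j_1\le\dots\le j_n<\bar\tau\}=\mathbb E_x\binom{\bar\tau+n-1}n.$$

By (B.18), $\mathcal G^n1\le(C\Lambda_\gamma)^n$ everywhere. We have $\mathcal G^{n+1}1(x)=\mathbb E_x\bar\tau\int\mathcal G^n1\,d\nu$, and the measures $\nu$ are tight. By induction, $\mathcal G^n1/\Lambda_\gamma^n\to1$ locally uniformly. Thus $\mathbb E_x(\bar\tau/\Lambda_\gamma)^n\to n!$ for every $n$. These moments determine the exponential law.

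*Step 5: from $\bar\tau$ to $\tau$.* We have $\|X_{\bar\tau}\|\ge c\gamma^{-2/3}$. By (B.12), the chain then leaves $\{\gamma^{-5/8}<\|x\|<\gamma^{-2}\}$ in mean time at most $\gamma^{-8}$. By (B.5), it leaves on the inner side with probability at most $C\gamma^{1/48}$. Hence, for every $x$,

$$0\le\mathbb E_x(\tau-\bar\tau)\le\gamma^{-8}+C\gamma^{1/48}\sup_z\mathbb E_z\tau.$$

The supremum is finite by (5.4). Taking the supremum over $x$ and using (B.18) shows that it is $O(\Lambda_\gamma)$. Therefore $\mathbb E_x(\tau-\bar\tau)=o(\Lambda_\gamma)$, and both conclusions pass from $\bar\tau$ to $\tau$. ∎

### B.6. Proof of Theorem 5.6

We have $e^{B_{\gamma_m}}=(m+3)^{\sqrt{\kappa_*/\kappa}}$. We use the fact that $1/D(v)$ and $\bar v$ both increase as $\gamma$ decreases. A subscript $m$ on a test function means that it is built with step size $\gamma_m$.

*The case $\kappa>\kappa_*$.* Let $n$ be large and put $\gamma=\gamma_{2n}$, so that $\gamma_m\in[\gamma,2\gamma]$ for $n\le m\le2n$. Build $\varphi$ with this $\gamma$, and set

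$$f_m=\check h_{\uparrow,m}+\Big(1+2\max_{n\le j\le2n}\|\check h_{\uparrow,j}\|_\infty\Big)\varphi.$$

These functions are nondecreasing in $m$ and bounded by $\gamma^{-C}e^{B_\gamma}$. By (B.10) and (B.12), $f_m(X_m)$ has conditional drift at least $c\gamma$ while $\|X_m\|<\gamma^{-2}$. The probability of staying in that ball for all $n\le m\le2n$ is therefore at most $\gamma^{-C}e^{B_\gamma}/n$, which tends to zero.

Once the chain leaves the ball, Lemma 5.1 gives explosion with probability $1-o(1)$. Letting $n\to\infty$ proves the claim.

*The case $\kappa<\kappa_*$.* Let

$$F_m(v)=\frac{H_{\downarrow,m}(v\wedge2\bar v_m)}{H_{\downarrow,m}(2\bar v_m)}.$$

This is a distribution function with density proportional to $e^{\Phi_m(v)}(1+v)^{-A}$ on $[0,2\bar v_m]$. The ratio of the density of $F_{m+1}$ to that of $F_m$ is nondecreasing, so $F_{m+1}\le F_m$. Also $F_m(\bar v_m)\ge c$ for large $m$, by (B.2).

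By (B.10), for large $m$ the process $F_m(V(X_m))$ has conditional drift at most $\gamma_m^{-C}e^{-B_{\gamma_m}}$ while $V(X_m)\le\bar v_m$. On $\{\|X_n\|\le1\}$ its value at time $n$ obeys the same bound. Optional stopping gives

$$\mathbb P\big(V(X_m)>\bar v_m\text{ for some }m\ge n\ \big|\ \|X_n\|\le1\big)\le C\sum_{m\ge n}\gamma_m^{-C}(m+3)^{-\sqrt{\kappa_*/\kappa}}.$$

The series converges, so the right side is less than one for large $n$. The conditioning event has positive probability because of the Gaussian term in (4.3). Thus, with positive probability, $V(X_m)\le\gamma_m^{-4/3}$ for all $m\ge n$. By (4.2), this gives $\|X_m\|=O(\log^{4/3}m)$. ∎
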